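\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\bfh}{\mathbf h}
\newcommand{\bfL}{\mathbf L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\rmF}{\mathrm F}
\newcommand{\tran}{\mathsf T}
\newcommand{\e}{\mathrm e}
\newcommand{\od}{\mathrm d}

\begin{document}

\title{A short proof of wellposedness for the grid-sampling limit SDE}
\author{Claude}
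\date{Autonomous unpublished manuscript}

\begin{abstract}
Bender and Thuan showed that the grid-sampling limit SDE of continuous-time reinforcement learning has a unique strong solution, bounded its maximal second moment, and identified its martingale problem. We give a short proof of their theorem under the same assumptions. Existence, the moment bound, and uniqueness among all adapted c\`adl\`ag processes come from three substitutions into one weighted inequality.

\bigskip

\noindent\textbf{Keywords.} Exploration; Martingale measures; Poisson random measures; Stochastic differential equations; Weighted norms.
\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning in continuous time, as formulated by Wang, Zariphopoulou, and Zhou \cite{WZZ20}, calls for a description of how a controlled stochastic differential equation (SDE) reacts to randomly drawn actions. One way is to draw the actions on a finite time grid, see, e.g., \cite{BN26,JOZ25,STZ24}. By refining the grid, Bender and Thuan \cite{BN26} were led to the \emph{grid-sampling limit SDE}, which is driven by white noise martingale measures and a Poisson random measure. They established its wellposedness in \cite[Theorem 4.2]{BN24}. Their proof rewrites the noise as a family of orthogonal martingale measures on an enlarged space and bounds the increments of the Picard sequence. It then constructs the limit by the Borel--Cantelli lemma, sums a series for the moment bound, identifies the limit as a solution, and obtains uniqueness from Gronwall's lemma.

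This note gives a simpler proof of the full theorem. In Section~\ref{sec:noise}, we list the facts on stochastic integrals that we use. In Section~\ref{sec:limit}, we state the theorem, check the usual Lipschitz estimate for the right-hand side $\Phi$ of the SDE, and treat the martingale problem by It\^o's formula, as in \cite{BN24}. The simplification takes place in Appendix~\ref{sec:fixed}. There we average the Lipschitz estimate over an exponentially distributed time. For any stopping time $\tau\le T$, this yields
\[
\|\Phi(Y)-\Phi(Z)\|_\tau^2+\e^{-\lambda T}\,\bE\Big[\sup_{t\le\tau}|\Phi(Y)_t-\Phi(Z)_t|^2\Big]\le\frac12\|Y-Z\|_\tau^2,
\]
where $\|\cdot\|_\tau$ is an exponentially weighted $\bfL^2$-norm up to time $\tau$. The supremum comes from the tail of the exponential distribution beyond $\tau$. Inserting two arbitrary processes gives existence, inserting the solution and zero gives the moment bound, and inserting two solutions gives uniqueness.

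Exponential weights in contraction arguments go back to Bielecki \cite{Bi56}, and weighted estimates that serve both as contraction estimates and as a priori bounds are familiar from backward SDEs \cite{EPQ97}. The closest argument known to us is the weighted $\bfL^2$-contraction for Brownian SDEs, as presented by Touzi \cite{To13}, and our existence step is an adaptation of it. That proof gives uniqueness within the $\bfL^2$-space and derives the maximal moment bound from a second estimate and Gronwall's lemma. Extending uniqueness to all solutions is commonly a third argument, with a localizing sequence and Gronwall's lemma again. For equations with jumps, one can also work with the norm $\bE[\sup_t|X_t|^2]^{1/2}$ as in \cite[Chapter V]{Pr05}, which moves the uniform convergence argument into the proof of completeness, or paste together mean-square continuous solutions on short intervals as in \cite[Section 3]{FTT10}. Our proof remains a contraction argument, and none of its ingredients is new. What it saves over these proofs are the additional steps: it rests on one inequality, one ordinary Lebesgue space, and one exit time, and it involves neither Gronwall's lemma nor pasting.

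\section{The driving random measures}\label{sec:noise}

Fix $T\in(0,\infty)$ and write $U:=[0,1]^d$ and $\bR^q_0:=\bR^q\setminus\{0\}$. Let $(\nu_t)_{t\in[0,T]}$ be a kernel of L\'evy measures on $\bR^q_0$ with $\int_0^T\!\int_{\bR^q_0}|z|^2\nu_t(\od z)\od t<\infty$. On a complete probability space $(\Omega,\cF,\bP)$ we are given the following independent objects:
\begin{itemize}
\item white noise martingale measures $M_{B^{(1)}},\dots,M_{B^{(p)}}$ on $[0,T]\times\cB(U)$ with intensity $\od u\,\od t$;
\item a Poisson random measure $M_J$ on $[0,T]\times\bR^q_0\times U$ with compensator $\mu_J:=\nu_t(\od z)\od u\,\od t$.
\end{itemize}
Put $\tilde M_J:=M_J-\mu_J$, and let $\bF$ be the usual augmentation of the filtration that these measures generate. Any larger filtration satisfying the usual conditions would also do, provided that the measures remain martingale measures and a Poisson random measure relative to it. Stopping times take values in $[0,T]$, and equality of c\`adl\`ag processes means indistinguishability. The process of left limits of $X$ is $X_-$, with $X_{0-}:=X_0$, and $\|\cdot\|_\rmF$ is the Frobenius norm.

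Let $\alpha_s(u)\in\bR^{m\times p}$ and $\zeta_s(u,z)\in\bR^m$ be predictable random fields for which
\[
Q_t:=\int_0^t\!\int_U\bigg[\|\alpha_s(u)\|_\rmF^2+\int_{\bR^q_0}|\zeta_s(u,z)|^2\nu_s(\od z)\bigg]\od u\,\od s
\]
satisfies $Q_T<\infty$ a.s. Then the stochastic integral
\begin{equation}\label{eq:I}
I_t:=\sum_{l=1}^p\int_{(0,t]\times U}\alpha^{(\cdot,l)}_s(u)\,M_{B^{(l)}}(\od s,\od u)+\int_{(0,t]\times\bR^q_0\times U}\zeta_s(u,z)\,\tilde M_J(\od s,\od z,\od u)
\end{equation}
is defined by localization and is linear in $(\alpha,\zeta)$. It has the following standard properties, see \cite[Section I]{KM90} and \cite[Section II.1]{JS03}.
\begin{enumerate}
\item[(I1)] $I$ is a c\`adl\`ag, locally square integrable martingale with $I_0=0$ and $\sum_i\langle I^{(i)}\rangle=Q$. Hence, by Doob's inequality, $\bE[\sup_{t\le\tau}|I_t|^2]\le4\,\bE[Q_\tau]$ for every stopping time $\tau$.
\item[(I2)] The continuous martingale part of $I$ has covariation matrix $\int_0^t\!\int_U\alpha_s(u)\alpha_s(u)^\tran\od u\,\od s$. Almost surely, $M_J$ has at most one atom $(s,z,u)$ at each time $s$. The jump $\Delta I_s$ equals $\zeta_s(u,z)$ if there is such an atom, and is zero otherwise.
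\end{enumerate}

\section{The grid-sampling limit SDE}\label{sec:limit}

A randomized policy $\bfh$ chooses the action $\bfh(s,y,u)$ at time $s$ and state $y$ when the sample $u\in U$ is drawn. Substituting this action into the controlled drift, diffusion, and jump coefficients produces functions $b_\bfh(s,y,u)\in\bR^m$, $a_\bfh(s,y,u)\in\bR^{m\times p}$, and $\gamma_\bfh(s,y,u,z)\in\bR^m$. The grid-sampling limit SDE started at $x\in\bR^m$ reads
\begin{align}\label{eq:SDE}
X_t=x&+\int_0^t\!\int_U b_\bfh(s,X_{s-},u)\,\od u\,\od s+\sum_{l=1}^p\int_{(0,t]\times U}a_\bfh^{(\cdot,l)}(s,X_{s-},u)\,M_{B^{(l)}}(\od s,\od u)\notag\\
&+\int_{(0,t]\times\bR^q_0\times U}\gamma_\bfh(s,X_{s-},u,z)\,\tilde M_J(\od s,\od z,\od u),\qquad t\in[0,T].
\end{align}
A \emph{strong solution} is an $\bF$-adapted c\`adl\`ag process satisfying \eqref{eq:SDE}. No moment condition is part of this definition. The following hypotheses are those of \cite[Theorem 4.2]{BN24}.

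\begin{assum}\label{ass}
The functions $b_\bfh,a_\bfh,\gamma_\bfh$ are Borel. For some constants $K_b,K_a,K_\gamma\ge0$ and all $s\in[0,T]$, $y,y'\in\bR^m$,
\begin{align*}
\int_U|b_\bfh(s,y,u)-b_\bfh(s,y',u)|\,\od u&\le K_b|y-y'|,\\
\int_U\|a_\bfh(s,y,u)-a_\bfh(s,y',u)\|_\rmF^2\,\od u&\le K_a^2|y-y'|^2,\\
\int_U\int_{\bR^q_0}|\gamma_\bfh(s,y,u,z)-\gamma_\bfh(s,y',u,z)|^2\,\nu_s(\od z)\od u&\le K_\gamma^2|y-y'|^2.
\end{align*}
In addition,
\[
G_0(s):=\int_U\bigg[|b_\bfh(s,0,u)|^2+\|a_\bfh(s,0,u)\|_\rmF^2+\int_{\bR^q_0}|\gamma_\bfh(s,0,u,z)|^2\nu_s(\od z)\bigg]\od u
\]
is finite at every $s$ and integrable over $[0,T]$.
\end{assum}

For $f\in C^2_c(\bR^m)$, let $R_f(y,v):=f(y+v)-f(y)-v\cdot\nabla f(y)$ and
\begin{align*}
(\cL_\bfh f)(s,y):=\int_U\bigg[&b_\bfh(s,y,u)\cdot\nabla f(y)+\frac12\operatorname{trace}\big[(a_\bfh a_\bfh^\tran)(s,y,u)\nabla^2f(y)\big]\\
&+\int_{\bR^q_0}R_f\big(y,\gamma_\bfh(s,y,u,z)\big)\,\nu_s(\od z)\bigg]\od u.
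\end{align*}
A law on the space of c\`adl\`ag paths $w\colon[0,T]\to\bR^m$ \emph{solves the martingale problem} for $\cL_\bfh$ with initial distribution $\delta_x$ if, under this law, $w_0=x$ a.s.\ and $f(w_t)-f(x)-\int_0^t(\cL_\bfh f)(s,w_s)\od s$ is a martingale in the canonical filtration for every $f\in C^2_c(\bR^m)$.

\begin{theo}[Theorem 4.2 in \cite{BN24}]\label{thm:main}
Let Assumption~\ref{ass} hold. For every $x\in\bR^m$, equation \eqref{eq:SDE} has exactly one strong solution $X$. It satisfies
\[
\bE\Big[\sup_{t\le T}|X_t|^2\Big]\le K(1+|x|^2),
\]
where $K$ does not depend on $x$, and its law solves the martingale problem for $\cL_\bfh$ with initial distribution $\delta_x$.
\end{theo}

\begin{proof}
Put $L^2:=K_b^2+K_a^2+K_\gamma^2$. Taking $y'=0$ in Assumption~\ref{ass} gives
\begin{align}\label{eq:growth}
\bigg(\int_U|b_\bfh(s,y,u)|\,\od u\bigg)^2+\int_U\bigg[\|a_\bfh(s,y,u)\|_\rmF^2+\int_{\bR^q_0}|\gamma_\bfh(s,y,u,z)|^2\nu_s(\od z)\bigg]\od u\notag\\
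\le2G_0(s)+2L^2|y|^2.
\end{align}

\noindent\textbf{\textit{Wellposedness.}} Let $Y$ be predictable with $\int_0^T|Y_s|^2\od s<\infty$ a.s. Denote by $\Phi(Y)$ the right-hand side of \eqref{eq:SDE} with $Y_s$ in place of $X_{s-}$. By \eqref{eq:growth}, this is a well-defined adapted c\`adl\`ag process, and \eqref{eq:SDE} says that $X=\Phi(X_-)$. Use the Cauchy--Schwarz inequality in time for the drift and (I1) for the stochastic integrals. For two such processes $Y,Z$ and any stopping time $\tau$, we get
\begin{align*}
\bE\Big[\sup_{t\le\tau}|\Phi(Y)_t-\Phi(Z)_t|^2\Big]&\le\big(2TK_b^2+8K_a^2+8K_\gamma^2\big)\,\bE\bigg[\int_0^\tau|Y_s-Z_s|^2\od s\bigg],\\
\bE\Big[\sup_{t\le T}|\Phi(0)_t|^2\Big]&\le3|x|^2+3(T+4)\int_0^TG_0(s)\,\od s.
\end{align*}
These are the two hypotheses of Proposition~\ref{prop:fixed} below, which gives existence, uniqueness, and the moment bound.

\smallskip

\noindent\textbf{\textit{Martingale problem.}} Let $f\in C^2_c(\bR^m)$. Taylor's formula gives $|R_f(y,v)|\le c|v|^2$ with a constant $c$, so the integrals defining $\cL_\bfh f$ converge absolutely by \eqref{eq:growth}. Let $I$ and $Q$ correspond to $\alpha_s(u)=a_\bfh(s,X_{s-},u)$ and $\zeta_s(u,z)=\gamma_\bfh(s,X_{s-},u,z)$. Then $\bE[Q_T]<\infty$ by \eqref{eq:growth} and the moment bound.

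We apply It\^o's formula \cite[Theorem I.4.57]{JS03} to $f(X)$. By (I2), its drift and second order terms are the time integrals of the first two terms of $\cL_\bfh f$. Its jump term $\sum_{s\le t}R_f(X_{s-},\Delta X_s)$ is the integral of $R_f(X_{s-},\zeta_s(u,z))$ against $M_J$. Therefore,
\begin{align*}
&f(X_t)-f(x)-\int_0^t(\cL_\bfh f)(s,X_s)\,\od s\\
&\qquad=\int_0^t\nabla f(X_{s-})\cdot\od I_s+\int_{(0,t]\times\bR^q_0\times U}R_f\big(X_{s-},\zeta_s(u,z)\big)\,(M_J-\mu_J)(\od s,\od z,\od u).
\end{align*}
The first term on the right is a martingale, as $\nabla f$ is bounded and $I$ is a square integrable martingale. So is the second, as its integrand is predictable and has $\bfL^1(\bP\otimes\mu_J)$-norm at most $c\,\bE[Q_T]$. The left-hand side depends only on the path of $X$ up to time $t$. It is thus also a martingale in the filtration generated by $X$, which is the assertion about the law.
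\end{proof}

\begin{rema}
Proposition~\ref{prop:fixed} does not refer to the form of the noise, so it also contains the auxiliary result \cite[Proposition A.1]{BN24} on general orthogonal martingale measures. In the notation used there, the same two applications of the Cauchy--Schwarz and Doob inequalities give \eqref{eq:Lip} with $C=1+2(TK_\beta^2+K_\alpha^2)$, and $\bE[\sup_{t\le T}|\Phi(0)_t|^2]\le2\,\bE[|Y_0|^2]+4K_0^2$.
\end{rema}

\appendix

\section{Fixed point equations for c\`adl\`ag processes}\label{sec:fixed}

Here $\bF$ is any filtration on $[0,T]$ satisfying the usual conditions, and processes are $\bR^m$-valued. Let $\cY$ be the set of predictable processes $Y$ with $\int_0^T|Y_s|^2\od s<\infty$ a.s. Since c\`adl\`ag paths are bounded on $[0,T]$, we have $X_-\in\cY$ for every adapted c\`adl\`ag process $X$.

\begin{prop}\label{prop:fixed}
Let $\Phi$ assign an adapted c\`adl\`ag process to each element of $\cY$. Suppose that $\Theta:=\Phi(0)$ satisfies $\bE[\sup_{t\le T}|\Theta_t|^2]<\infty$ and that, for some $C>0$,
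\begin{equation}\label{eq:Lip}
\bE\Big[\sup_{s\le\tau}|\Phi(Y)_s-\Phi(Z)_s|^2\Big]\le C\,\bE\bigg[\int_0^\tau|Y_s-Z_s|^2\od s\bigg]
\end{equation}
for all $Y,Z\in\cY$ and all stopping times $\tau$. Then exactly one adapted c\`adl\`ag process $X$ satisfies $X=\Phi(X_-)$, and
\[
\bE\Big[\sup_{t\le T}|X_t|^2\Big]\le2\big(1+\e^{2CT}\big)\,\bE\Big[\sup_{t\le T}|\Theta_t|^2\Big].
\]
\end{prop}

\begin{proof}
Put $\lambda:=2C$ and
\[
\|Y\|_\tau^2:=\bE\bigg[\int_0^\tau\lambda\e^{-\lambda t}|Y_t|^2\od t\bigg]\in[0,\infty].
\]
This quantity is at most $\bE[\sup_{t\le T}|Y_t|^2]$. It does not distinguish a c\`adl\`ag process from its left limits, since each path has only countably many jumps.

Apply \eqref{eq:Lip} to the stopping time $t\wedge\tau$ and integrate against $\lambda\e^{-\lambda t}\od t$ over all $t\in(0,\infty)$, using Tonelli's theorem. The right-hand side becomes $C\,\bE[\int_0^\tau\e^{-\lambda s}|Y_s-Z_s|^2\od s]=\frac12\|Y-Z\|_\tau^2$. On the left, for $t\le\tau$, we bound the supremum from below by the value at $t$. For $t>\tau$, the supremum runs over all of $[0,\tau]$, and these $t$ have total weight $\e^{-\lambda\tau}\ge\e^{-\lambda T}$. Hence
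\begin{equation}\label{eq:key}
\|\Phi(Y)-\Phi(Z)\|_\tau^2+\e^{-\lambda T}\,\bE\Big[\sup_{t\le\tau}|\Phi(Y)_t-\Phi(Z)_t|^2\Big]\le\frac12\|Y-Z\|_\tau^2.
\end{equation}

\noindent\textbf{\textit{Existence.}} Let $\cH$ be the $\bfL^2$-space of the measure $\bP\otimes\lambda\e^{-\lambda t}\od t$ on the predictable $\sigma$-field of $\Omega\times[0,T]$. Its norm is $\|\cdot\|_T$, and it contains $\Theta_-$. Take $\tau=T$ in \eqref{eq:key}. The second term shows that processes which agree in $\cH$ have indistinguishable images under $\Phi$. The first term shows that $Y\mapsto\Phi(Y)_-$ maps $\cH$ into itself (choose $Z=0$) and is a strict contraction. Let $Y$ be the fixed point given by Banach's theorem, and set $X:=\Phi(Y)$. Then $X_-=Y$ in $\cH$, so $\Phi(X_-)=\Phi(Y)=X$.

\smallskip

\noindent\textbf{\textit{Moment bound.}} Take $(Y,Z)=(X_-,0)$ and $\tau=T$ in \eqref{eq:key}:
\[
\|X-\Theta\|_T^2+\e^{-\lambda T}\,\bE\Big[\sup_{t\le T}|X_t-\Theta_t|^2\Big]\le\frac12\|X\|_T^2\le\|X-\Theta\|_T^2+\|\Theta\|_T^2.
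\]
The term $\|X-\Theta\|_T^2$ is finite and cancels. The claim follows from $|X_t|^2\le2|X_t-\Theta_t|^2+2|\Theta_t|^2$.

\smallskip

\noindent\textbf{\textit{Uniqueness.}} Let $X'$ be any adapted c\`adl\`ag process with $X'=\Phi(X'_-)$. Put $D:=X-X'$ and $\tau:=\inf\{t:|D_t|>1\}\wedge T$, so that $\|D\|_\tau\le1$. Take $(Y,Z)=(X_-,X'_-)$ in \eqref{eq:key}:
\[
\|D\|_\tau^2+\e^{-\lambda T}\,\bE\Big[\sup_{t\le\tau}|D_t|^2\Big]\le\frac12\|D\|_\tau^2<\infty.
\]
Thus, a.s., $D$ vanishes on the closed interval $[0,\tau]$. On $\{\tau<T\}$, right-continuity forces $|D_\tau|\ge1$. Therefore $\tau=T$ a.s., and $X'=X$.
\end{proof}

\end{document}
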